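# Dimension-Free Inverse Theorems for Self-Play in Multiplayer Games

Claude

*Autonomous unpublished manuscript*

## Abstract

MacQueen and Wright showed that no-regret self-play performs well against new opponents in games that are close to a subgame stable constant-sum polymatrix game. They conjectured that this structure explains the success of self-play in multiplayer poker. We prove that a good guarantee forces the structure. Suppose that in an $n$-player game, every run of self-play with regret $\epsilon$ loses at most $\gamma$ against new opponents. Then, on the strategies that self-play uses, the game is within $C_n(\gamma/\epsilon)^{n-2}\sqrt\gamma$ of a constant-sum polymatrix game, up to changes that do not affect incentives. The bound is independent of the number of strategies, it assumes neither uniqueness nor convergence, and the square root is optimal. We prove it for two kinds of guarantee: securing an equal share against arbitrary opponents when seats rotate, and reaching an approximate equilibrium with low vulnerability against opponents who merely reweight self-taught strategies. A limiting case characterizes exactly the games in which self-play always secures an equal share against the strategies it can use.

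## 1 Introduction

Self-play has produced superhuman strategies in two-player constant-sum games, and the minimax theorem explains why. If the learners finish training with regret $\epsilon$, their average strategies lose $O(\epsilon)$ against any opponent. This guarantee depends on the regret alone. Neither the algorithm nor the size of the game enters into it.

With three or more players there is no such guarantee in general. Self-play has nonetheless beaten professionals at six-player Texas hold 'em (Brown & Sandholm, 2019). MacQueen & Wright (2023) proposed an explanation. They proved a guarantee for games that approximately split into two-player constant-sum games, called *constant-sum polymatrix* (CSP) games, under a further condition called *subgame stability*. Their Conjecture 7.1 says that self-play works in hold 'em because good players stay in a region where the game has this form.

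A sufficient condition leaves open whether other explanations exist. Polymatrix games are a tiny class, and many games far from it have perfectly safe strategies. One might therefore hope for guarantees based on some entirely different structure.

We show that guarantees resembling the two-player one force approximate polymatrix structure. Our first inverse theorem concerns a learner who takes a random seat against arbitrary opponents. It produces one explicit CSP game that matches the payoffs of typical pure profiles in every match-up of self-taught agents. Our second assumes good performance only against opponents close to self-taught ones, and recovers both of MacQueen and Wright's conditions in that neighborhood. Thus the structure in their conjecture follows from the success it was meant to explain, provided that the success is due to low regret alone.

No guarantee holds exactly in a game like poker, and a bound that grows with the number of pure strategies says nothing about such a game. Both theorems are therefore approximate, with constants that depend only on the number of players. This rules out compactness and dimension-counting arguments, and is the main difficulty in the proofs.

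The forward theory goes back to Cai & Daskalakis (2011) and Cai et al. (2016). The closest converses we know are exact and use different hypotheses. Moulin & Vial (1978) characterize two-player strategically zero-sum games as those whose completely mixed equilibria cannot be improved by correlation. Sandomirskiy & Wincelberg (2026) study games with a unique coarse correlated equilibrium, where at most two players can randomize. Our games may have continua of equilibria in which everyone randomizes. The equal share objective is from Ge et al. (2024), who show that self-play can fail to secure it. The existence of a profile that secures it is the Minty condition (see Anagnostides et al., 2025), which holds after rescaling in all harmonic games (Candogan et al., 2011; Legacci et al., 2024). Li & Huang (2026) give poker-style games that are globally far from CSP, which is one reason to seek local statements.

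After defining our performance measures, we state the two inverse theorems and give examples that show their limits. The remaining proofs are in the appendix.

## 2 Background

**Normal Form Games.** A game $G$ has a set $N$ of $n\ge3$ players, finite pure strategy sets $P_i$, and utilities $u_i:P\to[0,1]$, where $P=\prod_iP_i$. Extensive-form games are covered through their normal forms. Let $S_i=\Delta(P_i)$. We identify a mixed profile with its product distribution, and extend functions on $P$ to distributions by taking expectations. We write $X\lesssim Y$ when $X\le C_nY$ for a constant depending **only on $n$**, and use $O(\cdot)$ in the same sense. Examples use other payoff ranges and can be rescaled.

**Self-Play.** The regret of $\mu\in\Delta(P)$ for a deviation $a\in P_i$ is $u_i(a,\mu_{-i})-u_i(\mu)$. If all regrets are at most $\epsilon$, then $\mu$ is an *$\epsilon$-coarse correlated equilibrium* ($\epsilon$-CCE). A CCE is a $0$-CCE. Self-play with average external regret $\epsilon$ produces an $\epsilon$-CCE, and the agents deploy its marginal profile $s^\mu$. Let
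$$\mathcal S_\epsilon=\{s^\mu:\mu\text{ is an }\epsilon\text{-CCE}\}.$$
Conversely, learners can approach any $\epsilon$-CCE by following a fixed schedule and reverting to a standard algorithm if anyone departs from it (cf. Monnot & Piliouras, 2017). A guarantee that depends only on regret is therefore a statement about all of $\mathcal S_\epsilon$. A *match-up* is a profile in which each player's strategy comes from some member of $\mathcal S_\epsilon$, possibly a different member for each player.

**Polymatrix Games.** A game is *polymatrix* if $u_i(\rho)=\sum_{j\ne i}u_{ij}(\rho_i,\rho_j)$. It is *CSP* if each $u_{ij}+u_{ji}$ is constant. It is *weighted CSP* if it becomes CSP when each $u_i$ is multiplied by some $\lambda_i>0$. A game is *strategically CSP* if it is obtained from a CSP game by adding to each $u_i$ a term $b_i(\rho_{-i})$ that player $i$ cannot affect. Neither change alters the set of CCE.

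A profile $s$ is *$\gamma$-subgame stable* if each $(s_i,s_j)$ is a $\gamma$-Nash equilibrium of the subgame $(u_{ij},u_{ji})$. We call a CSP game *subgame stable* if all its Nash equilibria are $0$-subgame stable.

**Interaction Components.** Fix a profile $x$, and let $E_j$ average coordinate $j$ against $x_j$. The decomposition of Hoeffding (1948) writes any $f:P\to\mathbb R$ as $f=\sum_{J\subseteq N}f^J$, where
$$f^J=\prod_{j\in J}(I-E_j)\prod_{j\notin J}E_j\,f .$$
The component $f^J$ depends only on the players in $J$. With $\|f\|=\mathbb E_{\rho\sim x}|f(\rho)|$, we have $\|f^J\|\le2^{|J|}\|f\|$. The *pairwise part of $G$ at $x$* is the CSP game with
$$\check u^x_{ij}=\tfrac12\big(u_i^{\{i,j\}}-u_j^{\{i,j\}}\big).$$

## 3 Vulnerability and Equal Share

The first performance measure protects each seat separately.

**Definition 3.1** (Vulnerability; MacQueen & Wright, 2023). For $S'_{-i}\subseteq S_{-i}$, let
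$$\mathrm{Vul}_i(s,S'_{-i})=u_i(s)-\min_{s'_{-i}\in S'_{-i}}u_i(s_i,s'_{-i}).$$

Their Theorem 4.6 implies that $\mathrm{Vul}_i(s^\mu,S_{-i})=0$ for every CCE $\mu$ of a subgame stable CSP game.

In poker the seats rotate, so only the average over seats matters. This suggests a weaker requirement.

**Definition 3.2** (Safe profile). Let
$$W(s,\tau)=\sum_{i\in N}\big[u_i(s_i,\tau_{-i})-u_i(\tau)\big].$$
A profile $s$ is *$\gamma$-safe* if $W(s,\tau)\ge-\gamma$ for all $\tau\in P$.

A learner with a $\gamma$-safe profile can replace a random player at any table and earn, in expectation, at most $\gamma/n$ less than that player. If utilities sum to $c$, the learner secures the equal share $c/n$ up to $\gamma/n$. In such a game, vulnerability at most $\gamma$ for every player implies $n\gamma$-safety.

Safety does not require subgame stability.

**Proposition 3.3.** *If the utilities of $G$ are everywhere within $\delta$ of those of a strategically CSP game, then every profile in $\mathcal S_\epsilon$ is $(n\epsilon+4n\delta)$-safe.*

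*Proof.* In a strategically CSP game, pairing $u_{ij}(\sigma_i,\tau_j)$ with player $j$'s payoff at the same two strategies gives the familiar skew-symmetry $W(\sigma,\tau)+W(\tau,\sigma)=0$. In $G$ this holds up to $4n\delta$. Hence
$$W(s^\mu,\tau)=\mathbb E_{\sigma\sim\mu}W(\sigma,\tau)\ge-\mathbb E_{\sigma\sim\mu}W(\tau,\sigma)-4n\delta.$$
The last expectation is a sum of $n$ regrets. ∎

This covers MacQueen and Wright's Offense-Defense game, in which an equilibrium can be highly vulnerable.

## 4 Polymatrix Decomposability via Guarantees

### 4.1 Safety in a Simple Three-Way Game

The existence of a safe profile does not imply polymatrix structure. In the game *Parity*, three players choose signs. Player 1 receives $2\rho_1\rho_2\rho_3$ and the others each receive $-\rho_1\rho_2\rho_3$. Uniform play earns zero against everything, although the game has no pairwise interactions at all.

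Self-play need not find this profile, however. There is also a Nash equilibrium in which player 1 always plays $+1$ and the others play uniformly. It has $W=-2$ against any table with $\tau_2\ne\tau_3$. The next theorem shows that such a failure is unavoidable whenever self-play meets substantial three-way interactions.

### 4.2 The Inverse Theorem

From now on, $0<\epsilon\le\gamma\le1$ and $K=\gamma/\epsilon$.

**Theorem 4.1.**

1. *Suppose every profile in $\mathcal S_\epsilon$ is $\gamma$-safe. Then there are a CSP game $\check G$ and functions $b_i$ such that, for every player $i$ and every match-up $s$,*
$$\mathbb E_{\rho\sim s}\big|u_i(\rho)-\check u_i(\rho)-b_i(\rho_{-i})\big|\lesssim K^{n-2}\sqrt\gamma .$$
2. *Suppose $G$ is constant-sum and $\mathrm{Vul}_i(z,S_{-i})\le\gamma$ for all $i$ and all $z\in\mathcal S_\epsilon$. Then the same bound holds with $b_i=0$, for a CSP game $\check G$ in which every match-up is $O(\gamma)$-subgame stable.*

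*In both parts, $\check G$ and $b$ can be chosen independently of $\epsilon$ and $\gamma$. In part 1, $\check G$ is the pairwise part of $G$ at any Nash equilibrium.*

The absolute value is inside the expectation, so the approximation holds for typical pure profiles.

For example, suppose a game enjoys the guarantee of Proposition 3.3 for any reason. Taking $\epsilon=\delta$ gives $K=5n$, so the game is within $O(\sqrt\delta)$ of a strategically CSP game wherever self-play goes. Slower rates also suffice. With three players, the bound tends to zero whenever $\gamma=o(\epsilon^{2/3})$.

**Proof idea.** For each opposing table $\tau$, linear programming duality certifies safety by a combination of regrets. The coefficients of this combination can be read as strategies, so two certificates can be played against each other. Doing so shows that $W$ is skew-symmetric on typical profiles, up to a small error and a correction of rank at most $2n$. The correction is built from the utilities themselves. It expresses each interaction of order $k+1$ through interactions of order $k$, and its consistency conditions force the interactions of order three to be small.

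### 4.3 An Exact Characterization

Let $P_i^\circ$ be the set of pure strategies that player $i$ uses with positive probability in some CCE. The *played game* $G^\circ$ is the restriction of $G$ to $P^\circ=\prod_iP_i^\circ$.

**Theorem 4.2.**

1. *The marginal profile of every CCE of $G$ is $0$-safe in $G^\circ$ if and only if $G^\circ$ is strategically CSP.*
2. *Let $G$ be constant-sum. The marginal profile of every CCE of $G$ has zero vulnerability in $G^\circ$ for every player if and only if $G^\circ$ is a subgame stable CSP game.*

This separates the roles of MacQueen and Wright's two conditions. Decomposability is what is needed to protect a learner whose seat rotates. Subgame stability enters when every seat must be protected.

## 5 Vulnerability Against Nearby Agents

Theorem 4.1 assumes safety against arbitrary opponents, which is more than one can expect in poker. What if opponents only play strategies resembling those learned in self-play?

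The set of opponents must not be too small. Consider a constant-sum game in which self-taught profiles have vulnerability at most $\gamma$ in all match-ups. Summing utilities at $(z_i,z'_{-i})$ gives $u_i(z)\le u_i(z')+n\gamma$ for any two such profiles. All match-ups then have the same expected utilities up to $O(\gamma)$, so a constant game fits them. A fit to the expected utilities of match-ups alone therefore says nothing further about the game. We use a larger neighborhood.

**Definition 5.1** (Reweighting neighborhood). For a profile $x$, let $B_i(x)=\{s_i\in S_i:s_i\le2x_i\}$, with the inequality taken coordinatewise. Let $B(x)$ and $B_{-i}(x)$ be the corresponding products.

An opponent in $B_j(x)$ may drop pure strategies of $x_j$ and up to double the probability of others, but introduces no new ones. This neighborhood does not shrink with $\epsilon$ or $\gamma$.

**Theorem 5.2.** *Let $G$ be any general-sum game. Suppose that every $z\in\mathcal S_\epsilon$ is a $\gamma$-Nash equilibrium and that*
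$$\mathrm{Vul}_i\big(z,B_{-i}(z')\big)\le\gamma\qquad\text{for all }i\in N\text{ and }z,z'\in\mathcal S_\epsilon .$$
*Then for each $x\in\mathcal S_{\epsilon/2}$ there is a weighted CSP game $\check G$ in which $x$ is $0$-subgame stable and*
$$|u_i(s)-\check u_i(s)|\lesssim K^{n-2}\sqrt\gamma\qquad\text{for all }i\in N\text{ and }s\in B(x).$$
*If $G$ is constant-sum, $\check G$ can be taken to be CSP.*

For constant-sum games, the conclusion consists of the two neighborhood conditions in Definitions 5.1 and 5.2 of MacQueen and Wright: $G$ is approximately CSP on $B(x)$, and the approximating game is subgame stable at $x$.

**Proof idea.** We insert a short stretch of correlated play into training. If the correlation hurts nobody, Nash's theorem supplies play for the remaining rounds that cancels its incentives. The whole run then has regret at most $\epsilon$, so its output satisfies the guarantee. That is possible only if the correlation barely changed the value of anyone's alternatives. Suitable correlations among three players expose any three-way interaction.

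The theorem also gives a test that needs only a simulator and one trained profile $x$. Choose three players and two strategies in $B_j(x)$ for each of them, and let everyone else follow $x$. Take the alternating sum of one player's utility over the eight resulting tables. This sum vanishes in a polymatrix game, so the hypotheses bound it by $O(K^{n-2}\sqrt\gamma)$. A larger value proves that some run with regret $\epsilon$ violates the guarantee, without our having to find that run.

## 6 Limits of the Inverse Theorems

In the following games the uniform profile is a Nash equilibrium. By *distance* we mean the least value of $\mathbb E|u_1-\check u_1-b_1|$ under that profile, over all polymatrix utilities $\check u_1$ and functions $b_1(\rho_{-1})$. In parts 1 and 2 each player has two actions, so this distance bounds the errors in both inverse theorems from below.

**Proposition 6.1.**

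1. *For $n=6$ and all small $\epsilon$, some constant-sum game satisfies the hypotheses of Theorems 4.1 and 5.2 with $K\lesssim1$, and has distance $\gtrsim\sqrt\gamma$.*
2. *For $m\ge1$, $n=(m+1)(m+4)$ and all small $\epsilon$, some constant-sum game satisfies those hypotheses with $\gamma\lesssim\epsilon^{m/(m+1)}$, and has distance $\gtrsim1$.*
3. *Some three-player constant-sum game has distance $\gtrsim1$, although the marginal profile of every correlated equilibrium has zero vulnerability.*

Part 1 shows that the square root is optimal. Part 2 shows that a bound of the form $K^a\sqrt\gamma$ requires $a\ge m/2$, so the exponent of $K$ must grow with $n$. Part 3 shows that the theorems are specific to external regret. Minimizing swap regret gives guarantees in games with real three-way interactions.

## 7 Conclusion

If low external regret alone makes self-play perform well, at a rate comparable to the two-player one, then the game is approximately constant-sum polymatrix where it is played. This holds however many strategies the game has.

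We have not shown that Texas hold 'em satisfies our hypotheses. They concern all low-regret runs, and a particular algorithm such as CFR may avoid the bad ones. Our results instead give an alternative. Either hold 'em has the conjectured structure near self-taught strategies, or low external regret alone does not give such a guarantee there. Proposition 6.1 suggests stronger deviation classes as a source of other explanations. The optimal exponent of $K$, which lies between order $\sqrt n$ and $n-2$, remains open.

## A Omitted Proofs

Given a base profile $x$, we write
$$r_i(\rho)=u_i(\rho)-u_i(x_i,\rho_{-i}).$$
Replacing $u$ by $r$ changes neither regrets nor $W$. We have $|r_i|\le1$ and $r_i(x_i,\cdot)=0$. The component $r_i^J$ equals $u_i^J$ if $i\in J$, and is zero otherwise.

Reading dual variables as strategies, as we do in A.1 and A.2, goes back to Hart & Schmeidler (1989), Nau & McCardle (1990) and Myerson (1997).

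### A.1 Proof of Theorem 4.1

Assume that every profile in $\mathcal S_\epsilon$ is $\gamma$-safe. In the two lemmas, $x$ is the marginal profile of an $(\epsilon/2)$-CCE $\mu^\circ$, and expectations are over independent $\sigma,\tau\sim x$. Put
$$\ell(\sigma,\tau)=\sum_ir_i(\sigma_i,\tau_{-i}),\qquad e(\tau)=\gamma-\sum_ir_i(\tau).$$
Then $W+\gamma=\ell+e$ and $\ell(x,\cdot)=0$. Safety of $x$ says that $e\ge0$ on all of $P$. Also $\mathbb Ee=\gamma$.

**Lemma A.1.** *There are functions $w_j:P\to[0,\infty)$ with $\sum_j\mathbb Ew_j\le2K$ such that*
$$\Delta(\sigma,\tau)=\ell(\sigma,\tau)+\ell(\tau,\sigma)-\sum_j\big[w_j(\sigma)r_j(\tau)+w_j(\tau)r_j(\sigma)\big]$$
*satisfies $\mathbb E|\Delta|\le60K^2\gamma$.*

*Proof.* Let $a,b$ range over the disjoint union of the sets $P_i$, and let $i(a)$ be the owner of $a$. Define
$$g_a(\rho)=r_{i(a)}(a,\rho_{-i(a)}),\qquad x^b=(b,x_{-i(b)}),\qquad \varphi(a)=g_a(x),\qquad A(a,b)=g_a(x^b).$$
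We claim that
$$\varphi(a)\le\gamma,\qquad A(a,b)+A(b,a)\le2\gamma. \tag{1}$$
The first inequality is $e(x^a)\ge0$. If $a$ and $b$ have different owners, the second follows from $e\ge0$ at the profile where they are played and everyone else follows $x$. If they have the same owner, then $A(a,b)=\varphi(a)$ and the first inequality applies.

Fix $\tau$. The linear program that minimizes $\mathbb E_{\sigma\sim\mu}\ell(\sigma,\tau)$ over $\epsilon$-CCE has value at least $-e(\tau)$. Let $\alpha_a^\tau\ge0$ be optimal dual multipliers for its regret constraints, and set
$$w_j(\tau)=\sum_{a\in P_j}\alpha^\tau_a,\qquad m(\tau)=\sum_jw_j(\tau),\qquad \Gamma(\sigma,\tau)=\sum_a\alpha_a^\tau g_a(\sigma).$$
Strong duality gives, for every $\sigma\in P$,
$$F(\sigma,\tau):=\ell(\sigma,\tau)+\Gamma(\sigma,\tau)-\sum_jw_j(\tau)r_j(\sigma)+e(\tau)\ \ge\ \epsilon\,m(\tau)\ \ge\ 0. \tag{2}$$
We average (2) over $\sigma$ in three ways.

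*Averaging against $\mu^\circ$.* The term $\ell$ vanishes and all regrets are at most $\epsilon/2$. Hence $m(\tau)\le2e(\tau)/\epsilon$, and so $\mathbb Em\le2K$.

*Averaging against $x$.* We get $0\le F(x,\tau)=\Gamma(x,\tau)+e(\tau)$. By (1), $\Gamma(x,\tau)\le\gamma m(\tau)$. Therefore
$$\mathbb E\Gamma\le2K\gamma,\qquad \mathbb EF\le3K\gamma.$$
Moreover, $d(\tau):=\sum_a\alpha_a^\tau(\gamma-\varphi(a))$ satisfies $0\le d\le\gamma m+e$, so $\mathbb Ed\le3K\gamma$.

*Averaging against $x^b$.* Since $-w_{i(b)}(\tau)\varphi(b)\le m(\tau)(\gamma-\varphi(b))$, we get
$$0\le g_b(\tau)+\sum_a\alpha_a^\tau A(a,b)+m(\tau)(\gamma-\varphi(b))+e(\tau).$$
Multiplying by $\alpha_b^\sigma$ and summing over $b$ gives
$$0\le\Gamma(\tau,\sigma)+\sum_{a,b}\alpha_a^\tau\alpha_b^\sigma A(a,b)+m(\tau)d(\sigma)+m(\sigma)e(\tau).$$
Add the same inequality with $\sigma$ and $\tau$ exchanged, and use (1). With $X=\Gamma(\sigma,\tau)+\Gamma(\tau,\sigma)$, this gives $X\ge-Z$, where
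$$Z=2\gamma\,m(\sigma)m(\tau)+m(\tau)(d+e)(\sigma)+m(\sigma)(d+e)(\tau)\ge0.$$
By independence, $\mathbb EZ\le24K^2\gamma$. Thus $\mathbb E|X|\le\mathbb EX+2\mathbb EZ\le52K^2\gamma$. Finally,
$$\Delta=F(\sigma,\tau)+F(\tau,\sigma)-X-e(\sigma)-e(\tau),$$
so $\mathbb E|\Delta|\le6K\gamma+52K^2\gamma+2\gamma\le60K^2\gamma$. ∎

**Lemma A.2.** *For every $i$, $\ \big\|r_i-\sum_{j\ne i}\check u^x_{ij}\big\|\lesssim K^{n-2}\sqrt\gamma$.*

*Proof.* The functions $r_i^{\{i\}}=\varphi|_{P_i}$ and $\sum_jr_j$ have mean zero and are at most $\gamma$. Their norms are therefore at most $2\gamma$, and for every $J$,
$$\|r_i^{\{i\}}\|\lesssim\gamma,\qquad\Big\|\sum_{j\in J}r_j^J\Big\|\lesssim\gamma. \tag{3}$$
Let $\eta=K^2\gamma$, and write $\approx$ for equality up to $O(\eta)$ in $L^1(x\otimes x)$. Let $w_{ij}=w_j^{\{i\}}$, so that $\|w_{ij}\|\le4K$. We repeatedly use that $f(\sigma)g(\tau)$ has norm $\|f\|\,\|g\|$.

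Take the $\{i\}$-component of $\Delta$ in $\sigma$ and the $J$-component in $\tau$, where $|J|\ge2$. The term $\ell(\tau,\sigma)$ disappears, because it is a sum of functions that each involve one coordinate of $\tau$. The term $\sum_jw_j(\tau)r_j(\sigma)$ becomes $w_i^J(\tau)r_i^{\{i\}}(\sigma_i)$, which has norm $O(K\gamma)$. Lemma A.1 thus gives
$$\sum_{j\in J}w_{ij}(\sigma_i)\,r_j^J(\tau_J)\approx
\begin{cases}r_i^{J\cup\{i\}}(\sigma_i,\tau_J)&\text{if }i\notin J,\\ 0&\text{if }i\in J.\end{cases} \tag{4}$$
By (3), this remains true if we subtract the same function $w_{ik}$ from every coefficient on the left.

*Order three.* Take any three players. Label them so that the numbers $t_j=\|r_j^{\{1,2,3\}}\|$ satisfy $t_1\ge t_2\ge t_3$. Set
$$\begin{aligned}
a&=\|r_2^{\{2,3\}}\|,& p&=\|w_{12}-w_{13}\|,& q&=\|w_{11}-w_{13}\|,\\
a'&=\|r_1^{\{1,3\}}\|,& p'&=\|w_{21}-w_{23}\|,& q'&=\|w_{22}-w_{23}\|.
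\end{aligned}$$
Apply (4) with $i=1$, subtracting $w_{13}$, for $J=\{2,3\}$, $\{1,2,3\}$ and $\{1,3\}$ in turn. Then do the same with players 1 and 2 exchanged. We obtain
$$\begin{aligned}
t_1&\le pa+O(\eta),& pt_2&\le qt_1+O(\eta),& qa'&\lesssim\eta,\\
t_2&\le p'a'+O(\eta),& p't_1&\le q't_2+O(\eta),& q'a&\lesssim\eta.
\end{aligned}$$
Since $a,a',t_1,t_2\lesssim1$, the first two columns give
$$t_1t_2\le\min(aqt_1,\ a'q't_2)+O(\eta).$$
By the last column, the product of the two entries in the minimum is $O(\eta^2)$. Hence $t_1t_2\lesssim\eta$. By (3), $t_1\le2t_2+O(\gamma)$, so $t_1^2\lesssim\eta$.

*Higher orders.* Let $M_k$ be the largest $\|r_i^J\|$ with $|J|=k$. We have shown that $M_3\lesssim K\sqrt\gamma$, and (4) gives $M_{k+1}\lesssim KM_k+\eta$. By induction, $M_k\lesssim K^{k-2}\sqrt\gamma$ for $3\le k\le n$. The lemma now follows from (3) and the identity
$$r_i-\sum_{j\ne i}\check u_{ij}^x=r_i^{\{i\}}+\frac12\sum_{j\ne i}\big(r_i^{\{i,j\}}+r_j^{\{i,j\}}\big)+\sum_{|J|\ge3}r_i^J.\qquad∎$$

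*Proof of part 1.* Fix a Nash equilibrium $x^*$. From here on, components are taken at $x^*$. Let $\check u=\check u^{x^*}$ and $b_i=u_i(x_i^*,\cdot)$. The residual
$$Q_iu=u_i-b_i-u_i^{\{i\}}-\check u_i$$
is linear in the utility profile $u$. It vanishes on strategically CSP games, since in those games $u_i^J=0$ whenever $i\in J$ and $|J|\ge3$, and $u_i^{\{i,j\}}=-u_j^{\{i,j\}}$.

Let $s$ be a match-up, with $s_k=z^k_k$ and $z^k\in\mathcal S_\epsilon$. Mixing the underlying distributions shows that
$$x=\frac12x^*+\frac1{2n}\sum_kz^k\in\mathcal S_{\epsilon/2}.$$
By Lemma A.2, $u$ is a strategically CSP game plus errors $\xi_k$ with $\mathbb E_x|\xi_k|\lesssim K^{n-2}\sqrt\gamma$. Therefore $Q_iu=Q_i\xi$.

The function $Q_i\xi$ is a combination of $O(1)$ terms with bounded coefficients. Each term is some $\xi_k$ with some coordinates averaged against $x^*$. Every product distribution whose factors come from $s$ and $x^*$ is at most $(2n)^nx$ pointwise. Hence $\mathbb E_s|Q_iu|\lesssim K^{n-2}\sqrt\gamma$.

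It remains to bound $u_i^{\{i\}}$. Each $u_k^{\{k\}}$ is nonpositive because $x^*$ is a Nash equilibrium. Also $\sum_ku_k^{\{k\}}(z_k^i)=W(z^i,x^*)\ge-\gamma$. Thus $\mathbb E_s|u_i^{\{i\}}|\le\gamma$. ∎

*Proof of part 2.* Every profile in $\mathcal S_\epsilon$ is $n\gamma$-safe. The argument above needs only $\gamma\lesssim1$, so it applies with $n\gamma$ in place of $\gamma$.

Let $v_i=u_i(x^*)$ and $U_i=u_i-v_i$, so that $\sum_iU_i=0$. For $z\in\mathcal S_\epsilon$ and every $i$,
$$u_i(z)\le u_i(z_i,x^*_{-i})+\gamma\le v_i+\gamma.$$
Since the game is constant-sum, $u_i(z)\ge v_i-(n-1)\gamma$. Consequently
$$U_i(z_i,\cdot)\ge-n\gamma. \tag{5}$$
Define zero-sum subgames by
$$\hat u_{ij}(\rho_i,\rho_j)=\tfrac12(U_i-U_j)(\rho_i,\rho_j,x^*_{-ij}).$$
At the profile $(z_i,\rho_j,x^*_{-ij})$, inequality (5) applies to every player except $j$, so $U_j\le n^2\gamma$. Thus $\hat u_{ij}(z_i,\cdot)\ge-n^2\gamma$. In any match-up, both players of each subgame therefore guarantee $-n^2\gamma$, which makes the match-up $2n^2\gamma$-subgame stable.

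By (5), $b_i-v_i\ge-n\gamma$ pointwise. Applying (5) to the other players shows that its mean under any match-up is at most $n^2\gamma$. So $\mathbb E_s|b_i-v_i|\lesssim\gamma$ for every match-up $s$. Using the match-up $(s_j,x^*_{-j})$ gives $\mathbb E_s|u_i^{\{j\}}|\lesssim\gamma$ for $j\neq i$. Since
$$U_i(\rho_i,\rho_j,x^*_{-ij})=u_i^{\{i,j\}}+u_i^{\{i\}}+u_i^{\{j\}},$$
we get $\mathbb E_s|\hat u_{ij}-\check u_{ij}|\lesssim\gamma$. By part 1, the CSP game with subgame utilities $\hat u_{ij}+v_i/(n-1)$ has the required properties. ∎

### A.2 Proof of Theorem 4.2

**Lemma A.3.** *There is a CCE $\mu^\circ$ of $G$ whose marginals have supports $P_i^\circ$, such that for every CCE $\mu$ of $G^\circ$ and all small $t>0$, the mixture $(1-t)\mu^\circ+t\mu$ is a CCE of $G$.*

*Proof.* We first show that a deviation $a^*$ with zero regret in every CCE is played in some CCE. The minimum of its regret over all CCE is zero. By duality, there are $\alpha_a\ge0$ with $\alpha_{a^*}>0$ and
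$$\sum_i\sum_{a\in P_i}\alpha_a\big[u_i(a,\rho_{-i})-u_i(\rho)\big]\ge0\qquad\text{for all }\rho\in P.$$
For each player with positive total weight, let $y_i$ be $\alpha|_{P_i}$ normalized. Let the other players play a Nash equilibrium of the game that this induces on them. If $i$ has positive weight, averaging the inequality against $(b,y_{-i})$ gives $u_i(y)\ge u_i(b,y_{-i})$ for every $b\in P_i$. So $y$ is a Nash equilibrium, and it plays $a^*$.

Every unplayed deviation therefore has negative regret in some CCE. Let $\mu^\circ$ be the average of one such CCE for each unplayed strategy and one CCE using each played strategy. In the mixture, played deviations have nonpositive regret for all $t$, and unplayed deviations have negative regret for small $t$. ∎

*Proof of the theorem.* Every CCE of $G$ is a CCE of $G^\circ$. The "if" directions thus follow from Proposition 3.3 and from MacQueen and Wright's theorem quoted in Section 3.

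For the "only if" directions, let $x=s^{\mu^\circ}$. Under either hypothesis $x$ is $0$-safe in $G^\circ$. Evaluating $W(x,\cdot)$ at unilateral deviations from $x$ shows that $x$ is a Nash equilibrium of $G^\circ$. Let $z$ be the marginal profile of any CCE of $G$.

In part 1, $W(z,\cdot)\ge0$ on $P^\circ$, while $W(z,x)\le0$. Since $x$ has full support in $G^\circ$,
$$W(z,\cdot)=0\quad\text{on }P^\circ. \tag{6}$$
In part 2, $u_i(z)\le u_i(z_i,x_{-i})\le u_i(x)$ for all $i$, and the constant sum forces equality. Zero vulnerability and full support then give
$$u_i(z_i,\cdot)=u_i(x)\quad\text{on }P^\circ_{-i}. \tag{7}$$
Both (6) and (7) are affine in $z$. By Lemma A.3, they extend to the marginal profile of every CCE of $G^\circ$.

Hoffman's (1952) bound states that the distance from a point to a fixed nonempty polyhedron is at most a constant times its largest constraint violation. So every $\epsilon$-CCE of $G^\circ$ is within a game-dependent multiple of $\epsilon$ of a CCE. Safety and vulnerability are Lipschitz in $\mu$. Hence, for some fixed $K\ge1$ and all small $\epsilon$, the game $G^\circ$ satisfies the corresponding hypothesis of Theorem 4.1 with $\gamma=K\epsilon$.

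Let $\epsilon\to0$, recalling that $\check G$ and $b$ do not depend on $\epsilon$. The error under the full-support match-up $x$ is zero, so the decomposition is exact on $P^\circ$. In part 2, every Nash equilibrium of $G^\circ$ is a match-up for every $\epsilon$, and is therefore $0$-subgame stable. ∎

### A.3 Proof of Theorem 5.2

Let $x$ be the marginal profile of an $(\epsilon/2)$-CCE $\mu^\circ$. Write $B=B(x)$, $v_i=u_i(x)$ and $L=2^{n+1}$. For $y_i\in S_i$, define
$$[y_i]=\max_{s_{-i}\in B_{-i}}|r_i(y_i,s_{-i})|,\qquad D_i=\max_{s\in B}|r_i(s)|\le1.$$

Let $z\in\mathcal S_\epsilon$. The hypotheses give $v_i\le u_i(x_i,z_{-i})+\gamma\le u_i(z)+2\gamma$. Hence $u_i(z_i,s_{-i})\ge v_i-3\gamma$ on $B_{-i}$.

Each $B_j$ is closed under the reflection $s_j\mapsto2x_j-s_j$. The average of $u_i(z_i,\cdot)$ over the $2^{n-1}$ reflections of $s_{-i}$ is $u_i(z_i,x_{-i})\le v_i+\gamma$. Therefore
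$$0\le u_i(z_i,s_{-i})-v_i+3\gamma\le L\gamma\qquad\text{for all }s_{-i}\in B_{-i}. \tag{8}$$
This also holds for $z=x$, so $[z_i]\le L\gamma$.

If $\mu$ is an $\epsilon'$-CCE with $\epsilon'\ge\epsilon$, mixing it into $\mu^\circ$ with weight $\epsilon/(2\epsilon')$ gives an $\epsilon$-CCE. Since $r_i(x_i,\cdot)=0$, it follows that
$$[s_i^\mu]\le2LK\epsilon'. \tag{9}$$

A *probe* is a mixture of profiles from $B$ whose marginal profile is $x$. The probes form a compact convex set.

**Lemma A.4.** *Let $\nu$ be a probe and $t\ge\gamma$, with $r_j(\nu)\ge-t$ for all $j$. Then for every player $i$:*

- *(a) $|r_i(s_i,\nu_{-i})|\lesssim Kt$ for all $s_i\in B_i$;*
- *(b) $D_i\,r_i(\nu)\lesssim Kt$.*

*Proof.* Fix $i$, a profile $s^*\in B$ attaining $D_i$, and $\kappa\in\{0,\max(r_i(\nu),0)\}$. Let $h_i=\kappa\,r_i(\cdot,s^*_{-i})$, and let $h_j=0$ for $j\ne i$. The range of $h_i$ has length at most $\kappa$, so
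$$\max h_j-\min h_j-r_j(\nu)\le t\qquad\text{for all }j.$$
Put $\theta=\epsilon/(8Lt)\le1/(8LK)$. Let $y$ be a Nash equilibrium of the auxiliary game on $P$ with utilities
$$(1-\theta)\,r_j(\rho)+\theta\big(r_j(\rho_j,\nu_{-j})+h_j(\rho_j)\big),$$
and let $\mu=\theta\nu+(1-\theta)y$.

*The distribution $\mu$ is an $\epsilon$-CCE of $G$.* By the equilibrium property of $y$, every regret of player $j$ under $\mu$ is at most
$$\theta\big(r_j(y_j,\nu_{-j})+\max h_j-\min h_j-r_j(\nu)\big)\le\theta([y_j]+t).$$
Let $\epsilon'$ be the larger of $\epsilon$ and the greatest regret. Since $s_j^\mu=\theta x_j+(1-\theta)y_j$, inequality (9) gives $[y_j]\le4LK\epsilon'$. Every regret is then at most $\epsilon'/2+\epsilon/(8L)<\epsilon'$. Hence $\epsilon'=\epsilon$, and $[y_j]\lesssim\gamma$.

*Player $i$ is nearly indifferent against $y_{-i}$.* For $q\in[\frac12,\frac34]$, mixing $\mu$ with $\mu^\circ$ shows that the profile with $z^q_j=qx_j+(1-q)y_j$ lies in $\mathcal S_\epsilon$. It is therefore a $\gamma$-Nash equilibrium. Every $w\in B_i\cup\{y_i\}$ satisfies $w\le4z_i^q$, and so is a $4\gamma$-best response to $z_{-i}^q$. This includes $w=x_i$, so
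$$|r_i(w,z_{-i}^q)|\le4\gamma.$$
The function $q\mapsto r_i(w,z^q_{-i})$ is a polynomial of degree less than $n$. Interpolating it at $n$ equally spaced points of $[\frac12,\frac34]$ and evaluating at $q=0$ gives $|r_i(w,y_{-i})|\lesssim\gamma$.

*Conclusion.* Compare $y_i$ with any $s_i\in B_i$ in the auxiliary game:
$$\theta\big(r_i(s_i,\nu_{-i})+\kappa\,r_i(s_i,s^*_{-i})\big)\le(1-\theta)\big(r_i(y)-r_i(s_i,y_{-i})\big)+2\theta[y_i]\lesssim\gamma.$$
Reflecting $s_i$ changes the sign of the left side. Therefore
$$|r_i(s_i,\nu_{-i})+\kappa\,r_i(s_i,s_{-i}^*)|\lesssim\gamma/\theta\lesssim Kt.$$
Taking $\kappa=0$ gives (a). Taking the other value of $\kappa$ and $s_i=s_i^*$, and using (a), gives (b). ∎

*Proof of the theorem.* Each $s\in B$ has the form $s_j=x_j(1+f_j)$, where $|f_j|\le1$ and $\mathbb E_xf_j=0$. Put $f_J=\prod_{j\in J}f_j$ and $c_i(J)=\mathbb E_x[r_if_J]$. Then
$$r_i(s)=\sum_{J}c_i(J),\qquad c_i(J)=0\text{ if }i\notin J.$$
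Each $c_i(J)$ is a signed average of $r_i$ over the reflections of $s$, so $|c_i(J)|\le D_i$. Since $x$ is a $\gamma$-Nash equilibrium, $|c_i(\{i\})|\le\gamma$.

For $|J|\ge2$, the distribution $x(1\pm f_J)$ is a probe. To see this, give each $j\in J$ the strategy $x_j(1+\omega_jf_j)$, with the signs $\omega_j$ uniform subject to having product $\pm1$, and let the others follow $x$. By convexity, $\nu=x(1+\sum_{|J|\ge2}a_Jf_J)$ is a probe whenever $\sum|a_J|\le1$. It satisfies
$$r_j(\nu)=\sum_Ja_Jc_j(J),\qquad r_i(s_i,\nu_{-i})=c_i(\{i\})+\sum_{J\not\ni i}a_Jc_i(J\cup\{i\}). \tag{10}$$

*Order three.* Label any three players so that the numbers $T_j=c_j(\{1,2,3\})$ satisfy $|T_1|\ge|T_2|\ge|T_3|$. We may assume $T_1\neq0$, so that $D_1>0$. Apply Lemma A.4(b) to the probe whose only coefficient is $a_{123}=\operatorname{sign}T_1$. This gives
$$D_1|T_1|\lesssim K(|T_2|+\gamma). \tag{11}$$
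Next choose $(a_{13},a_{23},a_{123})$ of $\ell^1$-norm one with $r_1(\nu)=r_3(\nu)=0$. This is possible because there are two homogeneous equations in three unknowns. Choose its overall sign so that $r_2(\nu)\ge0$. All other players have $r_j(\nu)=0$. Lemma A.4(a) with $t=\gamma$, together with (10), gives
$$|a_{23}T_1|\lesssim K\gamma,\qquad|a_{13}T_2|\lesssim K\gamma.$$
The equation $r_1(\nu)=0$ gives $|a_{123}T_1|\le D_1|a_{13}|$. Since $|T_2|\le|T_1|\le D_1$,
$$|T_1T_2|=|T_1T_2|\big(|a_{13}|+|a_{23}|+|a_{123}|\big)\lesssim D_1K\gamma.$$
Multiplying (11) by $|T_1|$ now yields $D_1T_1^2\lesssim D_1K^2\gamma$. Hence $|T_1|\lesssim K\sqrt\gamma$.

*Higher orders.* Let $M_k$ be the largest $|c_i(J)|$ with $|J|=k$. For such a $J$ with $k\ge3$, apply Lemma A.4(a) with $a_J=1$ and $t=M_k+\gamma$. By (10), $M_{k+1}\lesssim K(M_k+\gamma)$. Thus $M_k\lesssim K^{k-2}\sqrt\gamma$ for $k\ge3$. Using (8) with $z=x$, we obtain
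$$u_i(s)=v_i+\sum_{j\ne i}c_i(\{i,j\})+O(K^{n-2}\sqrt\gamma). \tag{12}$$

*Weights.* Sum Lemma A.4(b) over $i$, taking $t=\gamma+\max(0,\max_j(-r_j(\nu)))$. For some $C\lesssim1$ and every probe $\nu$,
$$\min_{\lambda'\ge0,\ \sum_j\lambda'_j\le CK}\ \sum_j(D_j+\lambda_j')\,r_j(\nu)\le CK\gamma.$$
By the minimax theorem, a single $\lambda'$ works for all probes. Set $\lambda_j=D_j+\lambda'_j+\gamma>0$. These weights do not depend on $s$. The probes $x(1\pm f_if_j)$ give
$$|\lambda_ic_i(\{i,j\})+\lambda_jc_j(\{i,j\})|\lesssim K\gamma. \tag{13}$$

Order each pair so that $\lambda_i\le\lambda_j$, and define
$$\check u_{ij}=\frac{v_i}{n-1}+u_i^{\{i,j\}},\qquad\check u_{ji}=\frac{v_j}{n-1}-\frac{\lambda_i}{\lambda_j}\,u_i^{\{i,j\}}.$$
This game is weighted CSP. The component $u_i^{\{i,j\}}$ vanishes when either player follows $x$, so $x$ is $0$-subgame stable.

At $s$, that component equals $c_i(\{i,j\})$. Relative to (12), the pair therefore adds no error for player $i$. For player $j$ it adds
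$$\big|c_j(\{i,j\})+(\lambda_i/\lambda_j)\,c_i(\{i,j\})\big|.$$
This is at most $D_i+D_j\le2\lambda_j$, and by (13) it is also $O(K\gamma/\lambda_j)$. It is therefore $O(\sqrt{K\gamma})$, which proves the bound.

If $G$ is constant-sum, (8) gives $\sum_ir_i=O(\gamma)$ on $B$. Then $|c_i(\{i,j\})+c_j(\{i,j\})|\lesssim\gamma$, and the construction works with all weights equal to one. ∎

### A.4 Proof of Proposition 6.1

Parts 1 and 2 use one construction. Every player chooses a sign. Each *core* player $i$ has a function $h_i$ of the other core players' signs, with $|h_i|\lesssim1$ and $\sum_i\rho_ih_i=0$. Each also has a *partner* $i'$. The utilities are
$$u_i=\rho_i(\rho_{i'}+h_i),\qquad u_{i'}=-\rho_i\rho_{i'}.$$
The game is zero-sum, and uniform play is a Nash equilibrium. Rescaling to $[0,1]$ changes only constants.

Every utility has the form $u_j=\rho_jg_j(\rho_{-j})$. In an $\epsilon$-CCE, $\mathbb Eu_j\ge|\mathbb Eg_j|-\epsilon$. The utilities sum to zero, so $|\mathbb Eu_j|\le n\epsilon$ and $|\mathbb Eg_j|\le n\epsilon$. For each core player this gives
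$$|\mathbb E\rho_i|\lesssim\epsilon,\qquad|\mathbb E\rho_ih_i|\lesssim\epsilon,\qquad|\mathbb E\rho_{i'}|\lesssim\epsilon+|\mathbb Eh_i|. \tag{14}$$
Since $u_j(s_j^\mu,\cdot)=(\mathbb E\rho_j)g_j$, every vulnerability is $O(\epsilon+\max_i|\mathbb Eh_i|)$. Because the game is zero-sum, the same bound holds for safety and for the Nash gap.

A monomial that involves player 1 and at least two other players is orthogonal to every $\check u_1+b_1$ under uniform play. The absolute value of its coefficient in $u_1$ is therefore a lower bound on the distance.

*Part 1.* Let $T=\sqrt\epsilon$ and
$$h_1=\rho_3(1+T\rho_2),\qquad h_2=\rho_3(1-T\rho_1),\qquad h_3=-\rho_1-\rho_2.$$
By the middle bound in (14), $|\mathbb E\rho_1\rho_3|$ and $|\mathbb E\rho_2\rho_3|$ are at most $T+O(\epsilon)$. Hence $|\mathbb Eh_i|\lesssim T^2+\epsilon$ for each $i$, and we may take $\gamma\lesssim\epsilon$. The coefficient of $\rho_1\rho_2\rho_3$ in $u_1$ is $T$.

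*Part 2.* Let $T=\epsilon^{1/(m+1)}$. Arrange the core players in levels $0,\dots,m$, with $l+2$ players on level $l$. Together with the partners, this makes $(m+1)(m+4)$ players. Let $Z_l$ be the product of the core signs on levels $l$ and above.

On level 0, set $\rho_1h_1=Z_0$ and $\rho_2h_2=-Z_0$. Given level $l<m$, assign to each of its players $j$ a distinct player $j^+$ on level $l+1$. Let $k$ be the player left over, and set
$$\rho_{j^+}h_{j^+}=Th_j,\qquad\rho_kh_k=-T\sum_{j\text{ on level }l}h_j.$$
By induction, each $\rho_jh_j$ on level $l$ is $Z_l$ times a function of the lower levels. Thus $h_j$ does not depend on $\rho_j$. Also $|h_j|\lesssim T^l$, and the terms $\rho_jh_j$ on each level sum to zero.

Below level $m$, applying (14) to $j^+$ gives $|\mathbb Eh_j|\lesssim\epsilon/T=T^m$. On level $m$, we have $|h_j|\lesssim T^m$ pointwise. So we may take $\gamma\lesssim T^m=\epsilon^{m/(m+1)}$. The coefficient of $Z_0$ in $u_1$ is 1.

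*Part 3.* Player 1 chooses two signs $(a,w)$, player 2 chooses one sign $b$, and player 3 chooses three signs $(c,p,q)$. Let
$$u_1=abc-qa-cw,\qquad u_2=-abc-pb,\qquad u_3=pb+qa+cw.$$
The game is zero-sum, and each utility is linear in its owner's signs.

In a correlated equilibrium, each player best responds conditional on their own action. A player's utility is then the expected sum of the absolute values of the conditional coefficients of their signs. The utilities sum to zero, so all these conditional coefficients vanish.

For player 3, this says that $a$, $b$ and $w$ have mean zero conditional on $(c,p,q)$. In particular, $\mathbb Eac=\mathbb Ebc=0$. For players 1 and 2, it gives $\mathbb Ec=0$, $\mathbb Eq=\mathbb Ebc=0$ and $\mathbb Ep=-\mathbb Eac=0$. All six signs have mean zero, so every marginal strategy earns zero against all opponents. The coefficient of $abc$ in $u_1$ is 1. ∎
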